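\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{A Randomized $O(\log(1/\epsilon))$-Approximation for Facility Location with Arbitrary Lower and Upper Bounds, exceeding only the Upper Bounds, by $\lceil\epsilon U_i\rceil$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A service point needs enough customers to pay for itself, and few enough to serve them well. We study metric facility location in which an open facility $i$ must serve between $L_i$ and $U_i$ clients. For uniform bounds, Grover, Gupta and Dabas gave a constant factor approximation that respects the lower bounds and violates the upper bounds by a factor of $5/2$. The violation was later reduced to $2$ when one of the bounds is uniform, and to $1+\epsilon$, with approximation factor $O(1/\epsilon)$, when in addition $U_i\ge 2L_i$. We allow arbitrary bounds $L_i\le U_i$ and make the dependence on $1/\epsilon$ logarithmic. For every $\epsilon\in(0,1/2]$, our randomized polynomial time algorithm respects all lower bounds, assigns at most $\lceil(1+\epsilon)U_i\rceil$ clients to facility $i$, and has expected cost $O(\log(1/\epsilon))$ times the optimum. We first compute a relaxed solution on a random tree. We then remove its shortfalls by solving a capacitated facility location problem whose facilities are the nodes of the same tree.
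\end{abstract}

\section{Introduction}

In the facility location problem we choose facilities to open and assign clients to them, paying for the openings and for the distances. Many applications restrict the load of an open facility from both sides: a depot has a limited throughput, and it is not worth running below a certain volume. These limits usually differ from site to site. They may also be close to each other, as they are when loads have to be balanced.

An instance $I$ of the \emph{lower and upper bounded facility location} problem (LBUBFL) consists of a set $\F$ of facilities, a set $\C$ of $n$ clients, and a metric $c$ on $\F\cup\C$. Facility $i$ has an opening cost $f_i\ge0$ and integer bounds $L_i\le U_i$. A solution opens a set $\F'\subseteq\F$ and chooses an assignment $\sigma:\C\to\F'$ with $L_i\le|\sigma^{-1}(i)|\le U_i$ for all $i\in\F'$. Its cost is $\sum_{i\in\F'}f_i+\sum_{j\in\C}c(j,\sigma(j))$. We assume that a solution exists, and write $\OPT$ for the least cost.

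\begin{definition}
A $(1,\beta,\gamma)$-approximation is a random pair $(\F',\sigma)$ of expected cost at most $\gamma\,\OPT$ that always satisfies $L_i\le|\sigma^{-1}(i)|\le\lceil\beta U_i\rceil$ for all $i\in\F'$.
\end{definition}

\begin{theorem}\label{main}
For LBUBFL with arbitrary bounds and every $\epsilon\in(0,1/2]$, a $(1,\,1+\epsilon,\,O(\log(1/\epsilon)))$-approximation can be computed by a randomized algorithm in polynomial time. The hidden constant and the polynomial do not depend on $\epsilon$.
\end{theorem}

Since $\beta U_i$ is rounded up, a facility with $U_i<1/\epsilon$ may receive one extra client. Let $U_{\max}=\max_iU_i$. The choice $\epsilon=1/(U_{\max}+1)$ gives the following.

\begin{corollary}
There is a randomized polynomial time algorithm that respects all lower bounds, exceeds each upper bound by at most one client, and has expected cost $O(\log(U_{\max}+1))\,\OPT$.
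\end{corollary}

Grover, Gupta and Dabas~\cite{GGD21} obtained a constant factor with violation $5/2$ when both bounds are uniform. The closest earlier work is their follow-up~\cite{GGD22}. It achieves a constant factor with violation $2$ when one bound is uniform. If moreover $U_i\ge2L_i$ for all $i$, it achieves the factor $O(1/\epsilon)$ with violation $1+\epsilon$. These algorithms are deterministic. Using randomization, Theorem~\ref{main} removes both the uniformity assumption and the gap assumption, and it improves the dependence on $1/\epsilon$ exponentially. For example, violation $1+1/\mathrm{polylog}\,n$ costs only a factor $O(\log\log n)$.

\subsection{Related Work}

With upper bounds only, the problem is capacitated facility location (CFL). P\'al, Tardos and Wexler~\cite{PTW} approximated it within a constant by local search, and Mahdian and P\'al~\cite{MP} extended the method to opening costs that grow with the load. An, Singh and Svensson~\cite{ASS} gave an LP-based constant factor. We use the theorem of Bansal, Garg and Gupta~\cite{BGG}: for every fixed $\delta>0$, metric CFL with arbitrary hard capacities and opening costs has a polynomial time $(5+\delta)$-approximation.

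With lower bounds only, Karger and Minkoff~\cite{KM} and Guha, Meyerson and Munagala~\cite{GMM} gave algorithms that violate the bounds. Svitkina~\cite{Svi} removed the violation for uniform bounds, Ahmadian and Swamy~\cite{AS} improved her factor to $82.6$, and Li~\cite{Li} obtained a constant for arbitrary lower bounds. For arbitrary lower bounds and a uniform upper bound, Friggstad, Rezapour and Salavatipour~\cite{FRS} gave a constant factor while violating both sides.

Violation $1+\epsilon$ has also been studied for capacitated $k$-median. Demirci and Li~\cite{DeL} and Dai and Li~\cite{DaL} obtain factors polynomial in $1/\epsilon$ for that problem. The latter paper rounds capacities up as we do, and it also solves local subproblems by dynamic programming on trees.

\subsection{High Level Idea}

A tree embedding of the whole metric loses a factor logarithmic in the size of the instance. However, the load of a facility that misses its lower bound $L_i$ can be absorbed by the facilities serving $\Theta(L_i/\epsilon)$ nearby clients. So the tree has to be accurate around $i$ only up to the radius $R_i$ that contains this many clients. The steps are as follows.

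\begin{enumerate}
\item We sample a tree whose distances, truncated at the radii $R_i$, lose only a factor $O(\log(1/\epsilon))$.
\item Starting from a CFL solution, we compute on the tree a relaxed solution, in which a facility may miss its lower bound at a penalty.
\item Some of the shortfalls become demands, spread thinly over the clients. The facilities with the remaining shortfalls can be repaired cheaply at the end.
\item We create an instance $I_{lam}$ in which a node of the tree supplies these demands by reorganising its facilities. Nodes used together must be disjoint. We bound the optimum of $I_{lam}$.
\item We compute a constant factor solution $AS_{lam}$ to $I_{lam}$ by local search.
\item We turn $AS_{lam}$ into a solution to $I$. Upper bounds are violated only in this step.
\end{enumerate}

Steps 2--6 use the same tree and lose only constant factors, so the logarithm is paid once. The main new arguments are in Steps 3--5.

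Several ingredients come from earlier work. Step 1 adapts the random partitions of~\cite{CKR,FRT}; guarantees that depend only on the size of a neighbourhood appear in~\cite{ABN,CMM}. Step 2 inflates opening costs as in~\cite{GMM,KM}. Falling back on a reference solution where the tree cuts badly is in the spirit of~\cite{CFS}. Treating shortfalls as the demands of a capacitated problem is due to Svitkina~\cite{Svi}, and it is also the route of~\cite{Li,GGD21}. The moves in Step 5, and the forest argument that analyses them, are adapted from~\cite{PTW,MP}.

\subsection{Organisation of the Paper}

Section~\ref{sec:tree} fixes notation and constructs the tree. Section~\ref{sec:relaxed} computes the relaxed solution and the demands. The instance $I_{lam}$ is defined in Section~\ref{sec:lam} and solved in Section~\ref{sec:ls}. Section~\ref{sec:final} completes the proof of Theorem~\ref{main}.

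\section{Notation and the Random Tree}\label{sec:tree}

We may assume that $1\le L_i\le U_i\le n$. We may also assume that $\epsilon\ge1/(n+1)$, since smaller values give the same bounds $U_i+1$. Thus time polynomial in $1/\epsilon$ is polynomial time. Distinct points may be at distance zero.

Let $V=\F\cup\C$. For a vector $z$ on $V$ and $A\subseteq V$, write $z(A)=\sum_{p\in A}z_p$, and let $z|_A$ be the restriction of $z$ to $A$. Let $\one_p$ be the unit vector at $p$, and let $\mu$ be the indicator vector of $\C$. If $z(V)=0$, let $\|z\|$ be the least cost of a flow with net outflow $z_p$ at each point $p$. This is a seminorm. For nonnegative vectors $x,x'$ with equal totals, $\|x-x'\|$ is the least cost of transporting $x$ to $x'$. Let $\B(p,t)$ be the closed ball of radius $t$ around $p$, and let
\[
\rho(p,m)=\min\{t\ge0:\mu(\B(p,t))\ge m\},
\]
with $\rho(p,m)=\infty$ if $m>n$. We fix
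\[
K=128,\qquad N=\lceil 8K/\epsilon\rceil,\qquad \theta=1/N,\qquad \eta=K\theta\le\epsilon/8,
\]
and we set $r_i=\rho(i,L_i/2)$ and $R_i=\rho(i,2NL_i)$. All hidden constants are absolute.

A \emph{load vector} is a vector $x$ on $\F$ with $0\le x_i\le U_i$. Facility $i$ is \emph{thin} in $x$ if $0<x_i\le L_i/2$, \emph{short} if $L_i/2<x_i<L_i$, and \emph{legal} otherwise. Define
\[
f(x)=\sum_{i:\,x_i>0}f_i,\qquad
\pen(x)=\sum_{i\text{ thin}}R_ix_i+\sum_{i\text{ short}}R_i(L_i-x_i).
\]
Let $x^*$ be the load vector of an optimal solution, so that $\OPT=f(x^*)+\|x^*-\mu\|$. Every facility is legal in $x^*$. Hence, with the convention $\infty\cdot0=0$,
\begin{equation}\label{eq:pen}
\text{facility $i$ contributes at most $R_i|x_i-x^*_i|$ to $\pen(x)$.}
\end{equation}

\begin{lemma}\label{lem:tree}
For any $\Lambda\ge2$ we can sample in polynomial time a rooted tree with the following properties. Its nodes $u$, called \emph{cells}, are nonempty subsets of $V$ and have \emph{widths} $D_u$.
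\begin{enumerate}
\item[(a)] The root is $V$, the children of a cell partition it, and $u$ has diameter at most $D_u$.
\item[(b)] Leaves have width $0$. If $u$ is a child of $v$, then either $D_u=D_v/2$, or $u$ is a leaf and $D_v$ is the smallest positive distance in $V$.
\item[(c)] Let $T(p,q)$ be the width of the lowest cell containing $p$ and $q$. If $c(p,q)\le s$ and $\mu(\B(p,s))\ge m>0$, then
\[
\E\,\min\{T(p,q),\rho(p,\Lambda m)\}=O(s\log\Lambda).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The leaves are the classes of co-located points. If there is only one class, we are done. Otherwise let $8t_0$ be the smallest positive distance. The \emph{scales} are $t_0,2t_0,4t_0,\dots$, up to the first one that is at least the diameter of $V$. Each point is initially labelled by a fixed representative of its leaf. We go through the scales in increasing order.

At scale $t$, give each point $z$ the weight $w(z)=\mu(\B(z,t))$. Call $z$ \emph{calm} if $w(z)>0$ and $\mu(\B(z,16t))\le\Lambda w(z)$. Scan the calm points by non-increasing weight, and make a point a \emph{center} if it is farther than $2t$ from all earlier centers. Order the centers by drawing them without replacement, with probabilities proportional to their weights. Independently choose $\beta$ uniformly from $[3,4]$. Each point takes as its label the first center within distance $\beta t$. If there is no such center, it keeps its previous label.

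The cells of scale $t$ are the classes of points whose labels agree at every scale that is at least $t$. They have width $8t$. A label at scale $t$ is within $4t$ of its point, and co-located points have equal labels. At the last scale there is a single center, and it labels every point. This gives (a) and (b).

For (c), we may assume that $c(p,q)>0$ and that $s$ is at most the last scale, since otherwise $T(p,q)\le8s$. Let $R=\rho(p,\Lambda m)$. We consider only scales $t\ge s$; the smallest of them is less than $2s$. Let $E_t$ be the event that the first center within $\beta t$ of $\{p,q\}$ exists and is within $\beta t$ of only one of the two points. If $E_t$ fails, then either $p$ and $q$ take the same center as their label, or both keep their labels.

List the centers within $4t$ of $\{p,q\}$ as $z_1,z_2,\dots$ by non-decreasing distance from $\{p,q\}$, and let $W_k=w(z_1)+\dots+w(z_k)$. If $z_k$ causes $E_t$, then $\beta t$ lies in a fixed interval of length at most $s$, and $z_k$ is drawn before $z_1,\dots,z_{k-1}$. Therefore
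\[
\Pr[E_t]\le\frac st\sum_k\frac{w(z_k)}{W_k},\qquad\text{where }\ \frac{w(z_k)}{W_k}\le\ln\frac{W_k}{W_{k-1}}\ \text{ for }k\ge2.
\]
The balls $\B(z_k,t)$ are disjoint and lie in $\B(p,6t)\subseteq\B(z_1,16t)$. Since $z_1$ is calm, we get
\begin{equation}\label{eq:any}
\Pr[E_t]\le (s/t)(1+\ln\Lambda).
\end{equation}

Call $t$ \emph{good} if $16t<R$. At a good scale $p$ is calm, so some center within $2t$ of $p$ has weight at least $\mu(\B(p,t))$. This center is within $\beta t$ of both $p$ and $q$, so it cannot cause $E_t$. Moving it to the front of the list gives
\begin{equation}\label{eq:good}
\Pr[E_t]\le\frac st\,\ln\frac{\mu(\B(p,8t))}{\mu(\B(p,t))}\qquad\text{for good }t.
\end{equation}

Let $t'\ge s$ be the smallest scale such that no $E_t$ with $t\ge t'$ occurs. If $t'$ is good, the labels of $p$ and $q$ agree from scale $t'$ on, and so $T(p,q)\le8t'$. Otherwise $R\le16t'$. Moreover, either $t'<2s$ or $E_{t'/2}$ occurs. Hence
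\[
\E\,\min\{T(p,q),R\}\le32s+32\sum_{t\ge s}\Pr[E_t]\min\{t,R\}.
\]
All masses in \eqref{eq:good} lie in $[m,\Lambda m]$, so by telescoping the good scales contribute at most $3s\ln\Lambda$ to the sum. The other scales have $t\ge R/16$, and by \eqref{eq:any} they contribute at most $32s(1+\ln\Lambda)$.
\end{proof}

We use the lemma with $\Lambda=4N$. The function $T$ is a tree metric with $T\ge c$. We write $\|z\|_T$ for the flow cost under $T$. It equals $\sum_u\frac12(D_{\mathrm{parent}(u)}-D_u)\,|z(u)|$, summed over the non-root cells.

\section{Computing the Relaxed Solution}\label{sec:relaxed}

Drop the lower bounds, change the opening costs to $f_i+L_ir_i$, and compute a $6$-approximate solution to this CFL instance by~\cite{BGG}. Let $y$ be its load vector.

If facility $i$ serves at least $L_i$ clients, then at least half of them are at distance $r_i$ or more. So its load times $r_i$ is at most twice the service cost of these clients. It follows that $x^*$ costs at most $3\,\OPT$ in the CFL instance, and then that
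\begin{equation}\label{eq:y}
f(y)+\|y-\mu\|+\sum_i(y_i+x^*_i)\,r_i=O(\OPT).
\end{equation}

For the analysis, fix an optimal integral transportation from the positive part of $y-x^*$ to its negative part, independently of the tree. It consists of \emph{arcs} $\alpha=(i,i')$ with amounts $z_\alpha$. We call them arcs of \emph{type 1}. Let
\[
\pi_\alpha=\min\{T(i,i'),\max\{R_i,R_{i'}\}\},\qquad Z=\OPT+\sum_{\alpha\text{ of type 1}}z_\alpha\pi_\alpha .
\]

\begin{lemma}\label{lem:Z}
$\E Z=O(\log(1/\epsilon))\,\OPT$.
\end{lemma}

\begin{proof}
We have $\pi_\alpha\le\min\{T(i,i'),R_i\}+\min\{T(i,i'),R_{i'}\}$. Apply Lemma~\ref{lem:tree}(c) with $p=i$, $m=L_i/2$ and $s=c(i,i')+r_i$, and likewise at $i'$. This gives $\E\pi_\alpha=O(\log N)(c(i,i')+r_i+r_{i'})$. Now sum over the arcs and use \eqref{eq:y}.
\end{proof}

From now on the tree is fixed. We construct deterministically a solution of cost $O(Z)$. To \emph{apply} an amount of an arc to a vector means to subtract that amount at the tail and add it at the head. No facility is both a tail and a head of arcs of type 1. So if any part of these arcs is applied to $y$, every load stays between $y_i$ and $x_i^*$.

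The \emph{relaxed solution} $\ell$ is an integral load vector of total $n$ that minimizes $f(\ell)+\|\ell-y\|_T+\pen(\ell)$. It is found by dynamic programming over the tree, with one table entry for each cell and each total load in that cell.

\begin{lemma}\label{lem:ell}
$f(\ell)+\|\ell-y\|_T+\pen(\ell)=O(Z)$.
\end{lemma}

\begin{proof}
Apply to $y$ exactly the arcs with $T(i,i')\le\max\{R_i,R_{i'}\}$. The resulting vector has opening cost at most $f(y)+f(x^*)$. An applied arc adds at most $z_\alpha\pi_\alpha$ to the tree term. By \eqref{eq:pen}, any other arc adds at most $2z_\alpha\pi_\alpha$ to the penalty.
\end{proof}

Next we create the demands. Initially no client is marked. Go through the short facilities $k$ of $\ell$ by non-increasing $R_k$; these radii are finite by Lemma~\ref{lem:ell}. If $\B(k,R_k)$ contains at least $N(L_k-\ell_k)$ unmarked clients, let $k$ \emph{mark} exactly that many, and raise the load of $k$ to $L_k$. Otherwise leave its load unchanged and call $k$ \emph{deferred}. Let $a$ be the resulting load vector. The \emph{demand vector} $e$ equals $\theta$ on marked clients and $0$ elsewhere. Thus $e\le\theta\mu$ and $a(V)-e(V)=n$.

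\begin{lemma}\label{lem:a}
\begin{enumerate}
\item[(a)] $f(a)+\pen(a)+\|a-e-\mu\|=O(Z)$, and every short facility of $a$ is deferred.
\item[(b)] If $J$ is a set of deferred facilities whose balls $\B(i,R_i)$ are pairwise disjoint, then $\sum_{i\in J}L_iR_i=O(Z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Give a client marked by $k$ the charge $\theta R_k$. The total charge is at most $\pen(\ell)$. It also bounds $\|a-e-\ell\|$, since $k$ can send $\theta$ to each client that it marked. Part (a) now follows from Lemma~\ref{lem:ell} and \eqref{eq:y}.

The ball of a deferred facility $i$ contains at least $2NL_i$ clients. Fewer than $NL_i$ of them were unmarked when $i$ was considered, and each of the others has charge at least $\theta R_i$. So the ball holds charge at least $L_iR_i$. This proves (b).
\end{proof}

\section{Instance $I_{lam}$ of Laminar Facility Location Problem}\label{sec:lam}

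The loads $a$ exceed the number of clients by $e(V)$. A cell can make up part of this difference by running its facilities with a smaller total load. Fix a point $p_u$ in each cell $u$, and let
\[
M_u=\mu(\B(p_u,KD_u)),\qquad b_u=\eta M_uD_u .
\]
A \emph{plan} for $u$ is a load vector $x$ supported on $u$, with entries that are multiples of $\theta$, in which every short facility $i$ has $R_i\le D_u$. Its \emph{yield} is $Y=a(u)-x(u)$. If $Y>0$, its \emph{price} is
\begin{equation}\label{eq:price}
f(x)+\pen(x)+\big\|\,a|_u-x-Y\one_{p_u}\big\|_T+b_u+Y\rho\big(p_u,Y/(3\eta)\big).
\end{equation}
The last term will pay for disposing of unused yield. Let $g_u(0)=0$. For $s>0$, let $g_u(s)$ be the least price of a plan for $u$ with yield at least $s$, or $\infty$ if there is none. The function $g_u$ is non-decreasing. It is computed by trying each $Y$ and using dynamic programming as before.

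A solution to $I_{lam}$ gives each cell a \emph{capacity} $s_u\ge0$ that is a multiple of $\theta$, with $\sum_us_u=e(V)$. The \emph{open} cells, those with $s_u>0$, must be pairwise disjoint. The cost is the sum of the \emph{facility cost} $\sum_ug_u(s_u)$ and the \emph{service cost} $\|\sum_us_u\one_{p_u}-e\|$.

\begin{lemma}\label{lem:lam}
$I_{lam}$ has a solution of cost $O(Z)$.
\end{lemma}

\begin{proof}
\emph{The arcs.} We use three types of arcs, and we give each end of an arc a \emph{radius}.
\begin{itemize}
\item The arcs of type 1 were defined above. An end at $i$ has radius $R_i$.
\item The arcs of type 2 form an integral transportation attaining $\|\ell-y\|_T$. Both ends have radius $\infty$.
\item An arc of type 3 goes from a facility $k$ to a client marked by $k$ and has amount $\theta$. Both ends have radius $R_k$.
\end{itemize}
The three types have net outflows $y-x^*$, $\ell-y$ and $a-e-\ell$ respectively. For every arc, let $\pi_\alpha$ be the minimum of its $T$-length and its larger radius. This agrees with the earlier definition for type 1. By \eqref{eq:y} and Lemma~\ref{lem:ell}, both $\sum_\alpha z_\alpha\pi_\alpha$ and the total cost of the arcs under $c$ are $O(Z)$. Let $\Pi_u$ be the sum of $z_\alpha\pi_\alpha$ over the arcs with at least one end in $u$.

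An arc \emph{crosses} $u$ if exactly one of its ends lies in $u$. Let $h(u)$ be the total amount of the crossing arcs whose end in $u$ has radius greater than $D_u$. Let $v$ be the parent of $u$. Such an arc has $T$-length at least $D_v$. A finite radius is a distance in $V$, so by Lemma~\ref{lem:tree}(b) the radius of its end in $u$ is at least $D_v/2$. Hence
\begin{equation}\label{eq:h}
h(u)D_v\le2\Pi_u .
\end{equation}

\emph{The cells to be used.} Call a cell $v$ \emph{busy} if it is a leaf, or if it has a child $u$ with $h(u)>\eta M_v$. A \emph{top} is a busy cell with no busy proper ancestor. The tops partition $V$, so $\sum_{u\text{ top}}\Pi_u=O(Z)$. Every top $u$ satisfies
\begin{equation}\label{eq:top}
b_u\le2\Pi_u,\qquad h(u)\,\rho(p_u,h(u)/\eta)\le2(K+1)\Pi_u .
\end{equation}
The first inequality is trivial for a leaf. Otherwise it follows from \eqref{eq:h} for the child that makes $u$ busy. The second is trivial for the root. Otherwise the parent $v$ is not busy, so $h(u)/\eta\le M_v$. Then $\rho(p_u,h(u)/\eta)\le(K+1)D_v$, and \eqref{eq:h} applies.

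An end lying in the top $u$ is \emph{loose} if its arc has type 1 and its radius is at most $D_u$. All other ends are \emph{fixed}. Let $H(u)$ be the total amount of the arcs that cross $u$ and have a fixed end in $u$. Consider the arcs of type 3 that have an end in $u$ and radius at most $D_u$. They lead to distinct clients in $\B(p_u,2D_u)$, so their total amount is at most $\theta M_u$. Also $e(u)\le\theta M_u$. Together with \eqref{eq:h} and \eqref{eq:top}, this gives
\begin{equation}\label{eq:H}
H(u)\le h(u)+\theta M_u,\qquad D_u\big(H(u)+e(u)\big)=O(\Pi_u).
\end{equation}

\emph{The capacities.} Call an arc \emph{binding} if it joins two different tops and its head is fixed. Choose multiples $\phi_\alpha\in[0,z_\alpha]$ of $\theta$ on the binding arcs, and $\phi_\alpha=0$ on the others, such that
\[
s_u:=e(u)+\phi_{out}(u)-\phi_{in}(u)\ge0\qquad\text{for every top }u.
\]
Here $\phi_{out}(u)$ and $\phi_{in}(u)$ are the sums of $\phi$ over the arcs leaving and entering $u$. The choice $\phi=0$ is feasible, and we take a maximal feasible $\phi$. By maximality, if $s_u>0$, then $\phi_\alpha=z_\alpha$ on every binding arc entering $u$. The $s_u$ sum to $e(V)$, so they define a solution to $I_{lam}$.

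\emph{The service cost.} Let $S$ be the service cost, and let $S_u$ be the cost of the demand sent to $p_u$ in an optimal assignment. One possible routing collects the demand in each top $u$ at $p_u$ and then follows $\phi$ backwards. Note that $e(u)+\phi_{out}(u)=s_u+\phi_{in}(u)$ and $\phi_{in}(u)\le H(u)$. So \eqref{eq:H} gives
\[
S\le O(Z)+\sum_uD_u\big(e(u)+\phi_{out}(u)+\phi_{in}(u)\big)\le O(Z)+\sum_uD_us_u .
\]
At most $\theta M_u$ of the demand sent to $p_u$ lies within distance $KD_u$. Hence $D_us_u\le b_u+S_u/K$. Combining the two bounds with \eqref{eq:top},
\begin{equation}\label{eq:S}
S=O(Z),\qquad\sum_uD_us_u=O(Z).
\end{equation}
If $s_u>0$, the clients strictly closer to $p_u$ than $\rho(p_u,s_u/\eta)$ carry demand less than $\theta s_u/\eta\le s_u/2$. Therefore
\begin{equation}\label{eq:far}
s_u\,\rho(p_u,s_u/\eta)\le2S_u .
\end{equation}

\emph{The plans.} Fix a top $u$ with $s_u>0$. Start from $(a-e)|_u$ and apply the arcs, ignoring ends outside $u$. Every arc is applied in full, with three exceptions.
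\begin{enumerate}
\item An arc of type 1 inside $u$ whose $T$-length exceeds both its radii is not applied.
\item An arc that enters $u$ at a loose end is not applied.
\item An arc that leaves $u$ at a loose end is applied with amount $\phi_\alpha$.
\end{enumerate}
Let $x$ be the result. The arcs of types 2 and 3 turn $(a-e)|_u$ into $y|_u$. So $x$ is a load vector, and $x_i$ lies between $y_i$ and $x_i^*$ for $i\in u$. An exceptional arc $\alpha$ has $R_i\le\min\{D_u,\pi_\alpha\}$ at each end $i$ in $u$. Thus $x_i=x^*_i$ for every $i\in u$ with $R_i>D_u$, and $x$ is a plan. Also $\pen(x)\le2\Pi_u$ by \eqref{eq:pen}.

The arcs applied into $u$ are exactly the binding ones, and their total amount is $\phi_{in}(u)$. The amount applied out of $u$ lies between $\phi_{out}(u)$ and $\phi_{out}(u)+H(u)$. So the yield satisfies
\[
s_u\le Y\le s_u+H(u)\le s_u+h(u)+\theta M_u .
\]
In particular, $g_u(s_u)$ is at most the price of $x$.

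To bound the tree term of the price, route each applied arc inside $u$ directly. Connect the demands in $u$, and the ends of the applied crossing arcs, to $p_u$. An applied arc inside $u$ has $T$-length $\pi_\alpha$, unless it has type 3 and radius at most $D_u$. Arcs of the latter kind cost at most $\theta M_uD_u\le b_u$ in total. Hence the tree term is at most
\[
\Pi_u+b_u+D_u\big(s_u+3H(u)\big)=O(\Pi_u+D_us_u).
\]

For the last term of the price, let $m=\max\{s_u,h(u),\theta M_u\}$. Since $Y\le3m$, this term is at most $3m\,\rho(p_u,m/\eta)$. If $m=\theta M_u$, then $m\,\rho(p_u,m/\eta)\le\theta M_uKD_u=b_u$. The other two cases are covered by \eqref{eq:far} and \eqref{eq:top}.

Altogether, $g_u(s_u)\le f(y|_u)+f(x^*|_u)+O(\Pi_u+D_us_u+S_u)$. By \eqref{eq:S}, the sum over the tops is $O(Z)$.
\end{proof}

\section{Approximate Solution $AS_{lam}$ to $I_{lam}$}\label{sec:ls}

Open cells must be disjoint, so an algorithm for CFL does not apply directly. What makes local search work is that an open cell pays for moving all nearby demand across it. Indeed, since $e\le\theta\mu$,
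\begin{equation}\label{eq:star}
g_u(s)\ge b_u\ge KD_u\;e\big(\B(p_u,KD_u)\big)\qquad\text{for }s>0 .
\end{equation}

\begin{lemma}\label{lem:ls}
A $19$-approximate solution $AS_{lam}$ to $I_{lam}$ can be computed in polynomial time.
\end{lemma}

\begin{proof}
Assume $e(V)>0$, since otherwise there is nothing to do. All capacities below are multiples of $\theta$ in $[0,e(V)]$. For a cell $v$, let $s(v)$ and $F(v)$ be the total capacity and the total facility cost of the current open cells in the subtree of $v$. Let $G_v(t)$ be the least facility cost of disjoint cells in this subtree with total capacity $t$. The function $G_v$ is non-decreasing and is computed by dynamic programming. To \emph{refit $v$ to $t$} means to replace the open cells in the subtree by a family attaining $G_v(t)$. This is allowed if no proper ancestor of $v$ is open. We use two moves.

\begin{itemize}
\item \emph{Add.} Refit one cell $v$ to some $t\ge s(v)$. Compute a cheapest assignment of the demand within the capacities, and discard unused capacity.
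\item \emph{Pivot.} Choose $p\in V$, and refit disjoint cells $v$ to values $t_v$ with $\sum_v(t_v-s(v))=0$. The cost increases by at most
\begin{equation}\label{eq:est}
\sum_v\Big[G_v(t_v)-F(v)+D_v\big(s(v)+t_v\big)+c(p_v,p)\,|t_v-s(v)|\Big].
\end{equation}
\end{itemize}
Add moves can be enumerated. For each $p$, the estimate \eqref{eq:est} is minimized by dynamic programming over the tree, with the partial sum of $t_v-s(v)$ as the state.

Start with only the root open. This has finite cost, because $x^*$ is a plan for the root with yield $e(V)\le\theta n$. Let $F$ and $S$ be the current facility and service costs, and let $\lambda=(F+S)/(20|V|)$. Make a move as long as an add move, or the estimate of a pivot move, saves more than $\lambda$. All finite costs have polynomial bit length over a common denominator, so the search stops after polynomially many moves.

We compare the final solution with an optimal solution to $I_{lam}$, whose quantities are starred. A \emph{block} is a cell that is open in one of the two solutions and has no proper ancestor open in either. The blocks are disjoint, they contain all open cells, and each of them may be refitted. Let
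\[
\kappa=\sum_{v\text{ block}}D_v\big(s(v)+s^*(v)\big).
\]
In either solution, demand that is served in a block $v$ lies in $\B(p_v,KD_v)$ or travels at least $(K-1)D_v$. So \eqref{eq:star} gives
\begin{equation}\label{eq:kappa}
\kappa\le\frac{2(F+F^*)}{K}+\frac{S+S^*}{K-1}\le\frac{F+S+F^*+S^*}{64}.
\end{equation}
A block $v$ is a \emph{source} if $s(v)>s^*(v)$ and a \emph{sink} if $s(v)<s^*(v)$.

\emph{Service cost.} For a sink $v$, let $S^{v}$ be the least service cost when extra capacity $s^*(v)-s(v)$ is available at $p_v$. Let $S'$ be the least service cost when all these extras are available together. Then $S'\le S^*+\kappa$.

Decompose the difference between an assignment attaining $S'$ and the current assignment into alternating paths and cycles. The cycles save nothing, since the current assignment is optimal. The current capacities are fully used, so every path ends at an extra. The paths that end at one extra can be applied on their own. Hence $S-S'\le\sum_{v\text{ sink}}(S-S^{v})$.

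The add move that refits $v$ to $s^*(v)$ raises the facility cost by at most $F^*(v)$. It leaves a service cost of at most $S^{v}+D_vs^*(v)$. Since it saves at most $\lambda$, summing over the sinks gives
\begin{equation}\label{eq:service}
S\le S^*+F^*+2\kappa+|V|\lambda .
\end{equation}

\emph{Facility cost.} Take a cheapest transportation between the points $p_v$ in which each source sends $s(v)-s^*(v)$ and each sink receives $s^*(v)-s(v)$. It costs at most $S+S^*+\kappa$. We choose a basic solution, so that its support is a forest, and we root each nontrivial tree at a sink. For a source $u$, let $\mathrm{up}(u)$ be the flow to its parent and $\mathrm{down}(u)$ the total flow to its children. Call $u$ \emph{heavy} if $\mathrm{up}(u)\ge\mathrm{down}(u)$, and \emph{light} otherwise.

We test the following pivot moves. In the first two kinds, a source $u$ is refitted to $s^*(u)$, and a sink is refitted to its current capacity plus what it receives in the move.
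\begin{enumerate}
\item For each sink $v$ with heavy children, use the pivot $p_v$. All heavy children of $v$ send their flows as in the transportation. For each such child $u$, the distance terms in \eqref{eq:est} amount to at most $3\,\mathrm{up}(u)\,c(p_u,p_v)$ plus the cost of the edges from $u$ to its children.
\item Let $u_1,\dots,u_k$ be the light children of a sink $v$, ordered by non-decreasing $\mathrm{up}(u_j)$. For each $j$ there is a move with pivot $p_{u_j}$, in which $u_j$ sends its flows to its children. If $j=k$, it sends $\mathrm{up}(u_j)$ to $v$. Otherwise it sends $\mathrm{up}(u_j)$ to the children of $u_{j+1}$, giving each at most the flow on its edge from $u_{j+1}$. This is possible because $\mathrm{up}(u_j)\le\mathrm{up}(u_{j+1})<\mathrm{down}(u_{j+1})$. The distance terms amount to at most the cost of the edges at $u_j$ and, if $j<k$, at $u_{j+1}$.
\item Each block $v$ that is not a source is refitted alone to $s(v)$.
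\end{enumerate}
There are at most $|V|$ test moves, and each edge is charged at most three times. Each block $v$ is refitted at least once and at most five times. It is always refitted to some $t_v\le s^*(v)$, so $G_v(t_v)\le F^*(v)$. Every estimate is at least $-\lambda$, and summing the estimates gives
\[
F\le5F^*+5\kappa+3(S+S^*+\kappa)+|V|\lambda .
\]
With \eqref{eq:service} and \eqref{eq:kappa}, we obtain
\[
F+S\le9F^*+7S^*+16\kappa+5|V|\lambda\le\tfrac{37}{4}(F^*+S^*)+\tfrac12(F+S).
\]
Hence $F+S\le19(F^*+S^*)$.
\end{proof}

\section{Approximate Solution to $I$ from $AS_{lam}$}\label{sec:final}

By Lemmas~\ref{lem:lam} and~\ref{lem:ls}, $AS_{lam}$ costs $O(Z)$. Its plans may have unused yield, and some facilities may still be thin or short. The next lemma concentrates these leftovers in disjoint balls.

\begin{lemma}[Pooling]\label{lem:pool}
Suppose that each item $k$ of a finite set has a point $p_k$, a size $m_k>0$, an amount $q_k\in[0,m_k]$ and a finite radius $\rho_k$. We can compute in polynomial time amounts $q'_k\in[0,m_k]$ with the same total such that
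\[
\Big\|\sum_k(q_k-q'_k)\one_{p_k}\Big\|\le2\sum_kq_k\rho_k,\qquad\sum_kq'_k\rho_k\le\sum_kq_k\rho_k,
\]
and such that the \emph{partial} items, those with $0<q'_k<m_k$, have pairwise disjoint balls $\B(p_k,\rho_k)$.
\end{lemma}

\begin{proof}
Process the items by non-decreasing radius, skipping an item if it is empty at its turn. The current item takes amounts from later items whose balls meet its own, until it is full or they are all empty. Each unit moves at most once. It moves from an item $k$ to an item of no larger radius, over a distance at most $2\rho_k$. If the current item remains partial, then all later items whose balls meet its own are empty, and they stay empty.
\end{proof}

\begin{lemma}\label{lem:legal}
We can compute a load vector $\bar x$ in which every facility is legal, and a vector $d$ with $0\le d\le4\eta\mu$, such that $\bar x(V)+d(V)=n$ and $f(\bar x)+\|\bar x+d-\mu\|=O(Z)$.
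\end{lemma}

\begin{proof}
\emph{Unused yield.} For each open cell $u$ of $AS_{lam}$, let $x^u$ be a plan attaining $g_u(s_u)$, and let $Y_u$ be its yield. Pool the open cells with points $p_u$, sizes $Y_u$, amounts $q_u=Y_u-s_u$ and radii $\rho_u=\rho(p_u,Y_u/(3\eta))$. Call $u$ \emph{used} if $q'_u<Y_u$. Let $x$ equal $x^u$ on each used cell $u$, and equal $a$ elsewhere.

For each partial cell $u$, spread $q'_u$ evenly over the clients of $\B(p_u,\rho_u)$, and let $d^1$ be the resulting vector. These balls are disjoint, so $d^1\le3\eta\mu$. We have $q'_u=Y_u$ for the open cells that are not used. Hence
\begin{align*}
x+d^1-(a-e)={}&\Big(e-\sum_us_u\one_{p_u}\Big)-\sum_{u\text{ used}}\big(a|_u-x^u-Y_u\one_{p_u}\big)\\
&+\sum_u(q'_u-q_u)\one_{p_u}+\Big(d^1-\sum_{u\text{ partial}}q'_u\one_{p_u}\Big).
\end{align*}
The norm of the first term is the service cost of $AS_{lam}$. The second is bounded by the tree terms of the prices. By Lemma~\ref{lem:pool}, the last two have total norm at most $3\sum_uY_u\rho_u$, which is at most three times the facility cost. With Lemma~\ref{lem:a}(a), we get
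\[
f(x)+\pen(x)+\|x+d^1-\mu\|=O(Z).
\]

\emph{Thin facilities.} Pool the thin facilities of $x$ with sizes $L_i$, amounts $x_i$ and radii $R_i$, and take the new amounts as their loads. Close each partial facility $i$, and spread its load evenly over the clients of $\B(i,R_i)$. By Lemma~\ref{lem:pool}, these movements cost at most $3\,\pen(x)$. The balls are disjoint and contain at least $2NL_i$ clients each, so a client receives at most $\theta/2$.

\emph{Short facilities.} Pool the short facilities of $x$ with sizes $L_i$, amounts $L_i-x_i$ and radii $R_i$, and give $i$ the load $L_i-q'_i$. This costs at most $2\,\pen(x)$. Again close each partial facility and spread its load evenly over the clients of its ball. A client receives at most $\theta/2$, and closing $i$ costs at most $L_iR_i$.

A short facility of $x$ is either deferred, or lies in a used cell $u$ and has $R_i\le D_u$. By Lemma~\ref{lem:a}(b), the partial facilities of the first kind cost $O(Z)$ in total. The partial facilities of the second kind in a cell $u$ have disjoint balls inside $\B(p_u,2D_u)$. Their lower bounds therefore sum to at most $\theta M_u$, and they cost at most $\theta M_uD_u\le b_u\le g_u(s_u)$.

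Let $\bar x$ be the final load vector, and let $d$ be $d^1$ plus the loads that were spread. Every pooled facility now has load $0$ or $L_i$, so all facilities are legal. The support of $\bar x$ is contained in that of $x$, and $d\le(3\eta+\theta)\mu\le4\eta\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Open the facilities with $\bar x_i>0$. Take a cheapest transportation from $\mu-d$ to $\bar x$. By Lemma~\ref{lem:legal}, it costs $O(Z)$. Multiply all shipments of client $j$ by $1/(1-d_j)$. Since $0\le d_j\le4\eta\le\epsilon/2$, this factor lies in $[1,1+\epsilon]$. We obtain a fractional assignment of all clients, of cost $O(Z)$, in which each open facility $i$ has load between $\bar x_i\ge L_i$ and $(1+\epsilon)\bar x_i\le(1+\epsilon)U_i$.

A minimum cost flow with the integer bounds $L_i$ and $\lceil(1+\epsilon)U_i\rceil$ on the open facilities gives an integral assignment of no larger cost. The total cost is $O(Z)$, and by Lemma~\ref{lem:Z} its expectation is $O(\log(1/\epsilon))\,\OPT$. Every step takes time polynomial in the input size and in $N=O(n)$.
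\end{proof}

\section{Conclusion and Future Work}

For facility location with arbitrary lower and upper bounds, we gave a randomized algorithm that respects the lower bounds, keeps every load at most $\lceil(1+\epsilon)U_i\rceil$, and loses a factor $O(\log(1/\epsilon))$ in expectation. We did not try to optimize the constants.

Both the randomization and the logarithm enter only through Lemma~\ref{lem:tree}. It is natural to ask whether this step can be derandomized, and whether the factor can be made independent of $\epsilon$ for arbitrary bounds. Our method does not avoid violation altogether, because it needs the extra capacity to absorb what remains after pooling.

\end{document}
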